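# Boltzmann Machines with Bounded Weights Simulate Fan-in-Two Circuits in O(Depth + log Size) Sweeps

Claude

*Autonomous unpublished manuscript*

## Abstract

We simulate every Boolean circuit of fan-in two, size $s$ and depth $d$ by a Boltzmann machine of size polynomial in $s$. Its connection strengths, and the degrees of all units except the input units, are bounded by an absolute constant. For each input the consensus function has a single local maximum, which displays the output of the circuit. At a fixed temperature and from any initial configuration, the output bits can be read with high probability after $O(d+\log s)$ sweeps, each as the majority of a set of units. This holds when units are updated in uniformly random sets of any given size, from one unit to all of them, and it survives small constant errors in the strengths. It follows that for $k\ge1$ such machines compute exactly nonuniform $NC^k$ in $O(\log^k n)$ sweeps. It also follows that finding a stable state of a Hopfield net is P-hard for bounded degree and bounded integer weights.

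## 1 INTRODUCTION

A Boltzmann machine [AHS] has finitely many units, each on (1) or off (0), and a connection strength $S(\{u,v\})$ for certain unordered pairs of units. The case $u=v$ is a bias. A configuration $K$ has consensus $C(K)=\sum S(\{u,v\})K(u)K(v)$. The input units are clamped to a string $x$, and the other units are *free*.

The *field* $\varphi_v(K)$ of a free unit $v$ is the consensus with $v$ on minus the consensus with $v$ off. An update at temperature $c$ leaves $v$ on with probability $1/(1+e^{-\varphi_v(K)/c})$. The limit $c=0$ is a Hopfield net. A *local maximum* is a configuration whose consensus cannot be increased by changing one free unit.

A machine with $N$ free units runs with *parallelism* $r$ if at each step a fresh uniformly random set of $r$ free units is updated, simultaneously and independently. Thus $r=1$ is the sequential machine and $r=N$ is unlimited parallelism. One step counts as $r/N$ *sweeps*.

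Gupta and Maass [GM] proposed to design Boltzmann machines by translating circuits. The obstacle is the symmetry of the connections, through which a gate disturbs the gates that it reads. They overcome it by making the connections into each gate outweigh those out of it. Their machine has a single local maximum, and its convergence time equals the depth of the circuit. However, the strengths at least double with each layer, and their error bound requires a temperature that falls as the circuit grows. Beyond logarithmic depth the strengths are superpolynomial.

We show that, for circuits of fan-in two, one can keep this speed without growing strengths and without cooling. Call a machine *$\Delta$-bounded* if all strengths are integers of absolute value at most $\Delta$ and every free unit has at most $\Delta$ neighbors. For an absolute constant $\Delta$, we turn a circuit of size $s$ and depth $d$ into a $\Delta$-bounded machine with $s^{O(1)}$ units and a single local maximum. At temperature 1, from any initial configuration and with any parallelism, it needs $O(d+\log s)$ sweeps. Each output bit is read as a majority.

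Several parts of this statement were known separately. Orponen [O] showed that symmetric nets with polynomial weights can simulate all polynomial-size circuits, using a prescribed initial state and noiseless updates. Circuit values can be forced in every local optimum either with unit weights and unrestricted degree [SY], or with degree four and exponential weights [MT]. Crosson, Bacon and Brown [CBB] built spin systems whose equilibrium distribution at a fixed temperature encodes a computation. To our knowledge, no published construction combines constant weights, degree and temperature with a convergence time proportional to the depth.

Our method applies the idea of [GM] to about $\log s$ layers at a time, which weakens the signal by a polynomial factor. We then restore the signal with an *amplifier* that repeatedly doubles the number of copies of each bit. In a naive amplifier the many copies would overrule the few originals. We prevent this by copying a probabilistically checkable proof of the whole computation so far. A group of copies exerts a force only while it passes a local test, and almost every group that passes is correct. Exponentially growing weights remain only in the potential function of the analysis.

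Section 2 constructs the tests and Section 3 the machine. Section 4 proves the main result, Theorem 4.1. Section 5 gives a matching converse and other applications.

Throughout, circuits and formulas consist of NAND gates of fan-in two, and the outputs of a circuit are gates. The size $s\ge 2$ counts inputs and gates.

## 2 LOCALLY CHECKABLE RECORDS OF A COMPUTATION

We write $\mathrm{dist}$ for relative Hamming distance. A *test* $\tau$ of length $q$ on a set $P$ of positions consists of a list $\tau(1),\dots,\tau(q)\in P$, with repetitions allowed, and a set $A_\tau\subseteq\{0,1\}^q$ of *patterns*. The *view* of $y\in\{0,1\}^P$ is $y_\tau=(y(\tau(k)))_{k\le q}$. Relative to a reference string $y^*$, we say that $y$ *$\theta$-fools* $\tau$ if $\mathrm{dist}(y_\tau,a)<\theta$ for some pattern $a\neq y^*_\tau$.

**Theorem 2.1** *There is a constant $\theta\in(0,1/2]$, with $1/\theta$ an integer, such that for every $\varepsilon>0$ there is a $q$ with the following property. For every circuit of size at most $s$ there are sets $P_0\subseteq P$, a multiset $\mathcal T$ of $s^{O(1)}$ tests of length $q$ on $P$, and a string $y^x\in\{0,1\}^P$ for each input $x$, such that:*

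*(i) For all $\tau\in\mathcal T$ we have $y^x_\tau\in A_\tau$, and distinct patterns of $\tau$ have distance at least $1/4$.*

*(ii) If $y$ agrees with $y^x$ on $P_0$, then for uniformly random $\tau\in\mathcal T$*
$$\Pr[\,y\ \theta\text{-fools }\tau\text{ relative to }y^x\,]\le\varepsilon\cdot \mathbf E\,\mathrm{dist}(y_\tau,y^x_\tau).$$

*(iii) For each gate $g$ some position $p_g\notin P_0$ occurs in a test and satisfies $y^x(p_g)=g(x)$ for all $x$.*

*(iv) Each bit of $y^x$ is given by a formula of depth $O(\log s)$ in $x$ and the gate values. For positions in $P_0$ the formula uses $x$ alone.*

*The implied constants depend only on $\varepsilon$.*

**Remark:** The construction follows the proof of the PCP theorem ([BFLS], [AS], [ALMSS]), with robust composition as in [BGHSV] and the long code of [BGS]. The closest known notions are smooth and strong PCPs [Pa] and relaxed locally correctable codes [GRR]. PCPs have been linked to fault-tolerant directed circuits in [GS] and [ABGNV]. We give a full proof because we need the particular bound (ii): it concerns every bit of the view, it is proportional to the error, and $\varepsilon$ can be lowered without changing $\theta$.

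We use three known facts.

1. For every $k$ there is a linear code $\mathbb F_2^k\to\mathbb F_2^b$ of distance at least $1/4$, with $b=O(k^2)$ a power of 2. (Concatenate a Reed–Solomon code with the Hadamard code.)

2. *Low-degree test* [ALMSS]. There are constants $\delta_0,c_0>0$ such that the following holds for every finite field $\mathbb F$ with $|\mathbb F|\ge c_0D^3$. Suppose that the restriction of $g:\mathbb F^m\to\mathbb F$ to the line $t\mapsto w+tw'$, with $w,w'$ uniform, has expected distance $\delta<\delta_0$ from the polynomials of degree at most $D$. Then $g$ is within $2\delta$ of a polynomial of total degree at most $D$.

3. *Linearity test* [BCHKS]. For $y:\mathbb F_2^m\to\mathbb F_2$ and uniform $w,w'$, the probability that $y(w)+y(w')\ne y(w+w')$ is at least the distance of $y$ from the linear forms.

Fix a power $\eta$ of $1/2$ with $\eta\le\min(2^{-11},\delta_0/64)$.

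Let $A\subseteq\{0,1\}^m$ be nonempty, with $m$ a power of 2, and let $0<\theta\le1$. A *$(\theta,\varepsilon)$-checker* for $A$ consists of a *table* $\Phi(u)\in\{0,1\}^{m'}$ for each $u\in A$ and a random test $\tau$ on the positions of a pair $(u,y)\in\{0,1\}^{m+m'}$. We require:

- **(C1)** For $u\in A$, the view of $(u,\Phi(u))$ is always a pattern.
- **(C2)** A random entry of the first half of $\tau$ is a uniform position of $u$. A random entry of the second half is a uniform position of $y$.
- **(C3)** Let $u^*\in A$, and let $u$ have distance at least $\theta$ from every member of $A\setminus\{u^*\}$. Then for every $y$, the pair $(u,y)$ $\eta\theta$-fools $\tau$ relative to $(u^*,\Phi(u^*))$ with probability at most $\varepsilon\cdot\mathrm{dist}(y,\Phi(u^*))$.

Call $A$ *$L$-quadratic* if $m\le L$ and $A$ is the common zero set of at most $L$ polynomials of degree at most 2 over $\mathbb F_2$.

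**Lemma 2.2** *Fix $\theta,\varepsilon$ and let $L$ be sufficiently large. Every $L$-quadratic $A$ has a $(\theta,\varepsilon)$-checker that uses $O(\log L)$ random bits. Its tests have length $q=(\log L)^{O(1)}$, a power of 2 independent of $A$, and their pattern sets are $q^{O(1)}$-quadratic. Each bit of $\Phi(u)$ has a formula of depth $O(\log L)$ in $u$.*

**Proof of Lemma 2.2:**

*The table.* Take a circuit of size $L^{O(1)}$ and depth $O(\log L)$ that decides membership in $A$. Let $\mathbb F$ be a field of characteristic 2 with $(\log L)^7\le|\mathbb F|<2(\log L)^7$, and let $H\subseteq\mathbb F$ have $h=\lceil\log L\rceil$ elements. Name the nodes of the circuit by points of $H^\mu$, where $\mu=O(\log L/\log\log L)$ depends only on $L$. The *extension* of a function on a power of $H$ is the polynomial of degree less than $h$ in each variable that agrees with it.

For suitable coefficients $\alpha,\beta,\gamma$ with values in $\{0,1\}$, a function $g:H^\mu\to\mathbb F$ lists the node values for some $u\in A$, with zeros at unused points, if and only if
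$$\alpha(X)g(X_1)g(X_2)+\beta(X)g(X_3)+\gamma(X)=0\quad\text{for all }X=(X_1,X_2,X_3)\in H^{3\mu}.\tag{1}$$
Indeed, let a diagonal triple say $g=0$ at an unused point, $g=1$ at the output, and $g^2+g=0$ elsewhere. For a gate $X_3$ with predecessors $X_1,X_2$ take $\alpha=\beta=\gamma=1$. All other triples say $0=0$. Replace $\alpha,\beta,\gamma$ by their extensions.

For a function $G$ on $\mathbb F^{3\mu}$, let $I_iG$ have degree less than $h$ in the $i$th variable and agree with $G$ wherever that variable lies in $H$. By Lagrange's formula, $(I_iG)(X)$ is a linear combination of $h$ values of $G$. Consider the following identities for a map $\Pi=(G,Q_0,\dots,Q_{3\mu})$ on $\mathbb F^{3\mu}$, where $g(Z)$ stands for $G(Z,0,0)$:
$$\begin{aligned}&G(X)=g(X_1),\qquad G=I_iG\quad(i\le\mu),\\ &Q_0(X)=\alpha(X)g(X_1)g(X_2)+\beta(X)g(X_3)+\gamma(X),\\ &Q_i=I_iQ_{i-1}\quad(1\le i\le3\mu),\qquad Q_{3\mu}=0.\end{aligned}\tag{2}$$
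The first line says that $G$ is given by the extension of $g|_{H^\mu}$. The others determine all $Q_i$, make $Q_{3\mu}$ the extension of $Q_0|_{H^{3\mu}}$, and hence assert (1). So (2) has exactly one solution $\Pi_u$ for each $u\in A$, and no others.

The components of $\Pi_u$ have degree less than $2h$ in each variable, and so total degree at most $D:=6h\mu$. Let $\Phi(u)$ list all values $\Pi_u(X)$, each encoded as a block of $b$ bits by fact 1. Every bit is a polynomial of degree at most 2 over $\mathbb F_2$ in the node values, which gives the depth bound.

*The test.* Choose a uniform $X\in\mathbb F^{3\mu}$ and $\ell$ independent uniform input nodes $\nu_1,\dots,\nu_\ell$. Here $\ell$ is a large power of 2 depending only on $\theta,\varepsilon$. The identities (2) at $X$ involve $3\mu h+4$ points. Let $p_1,\dots,p_k$ list these points, followed by the points $(\nu_j,0,0)$.

Fix distinct $t_1,\dots,t_k\in\mathbb F$ and a set $\Gamma$ of $|\mathbb F|/2$ other elements. Let $p(t)$ be the curve of degree less than $k$ with $p(t_j)=p_j$. Choose $w_1,\dots,w_4\in\mathbb F^{3\mu}$ uniformly and put
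$$\sigma(t,t')=p(t)+(w_1+tw_2)\prod_{j\le k}(t-t_j)+t'(w_3+tw_4).$$
Then $\sigma(t_j,0)=p_j$. The lines $\sigma(t,\cdot)$ for $t\in\Gamma$ are uniform and pairwise independent. So if a function of a line has values in $[0,1]$ and mean $\rho$, its average over these lines has variance at most $\rho/|\Gamma|$.

Call $\psi:\mathbb F^2\to\mathbb F^{3\mu+2}$ *admissible* if it has degree at most $D(k+1)$ in $t$ and at most $D$ in $t'$. This includes $\Pi\circ\sigma$ for every $\Pi$ of total degree at most $D$. Distinct admissible maps agree on at most a fraction $D(k+1)/|\Gamma|+D/|\mathbb F|<1/2$ of $\Gamma\times\mathbb F$.

The second half of the test reads the blocks of $y$ at the points $\sigma(t,t')$ for $(t,t')\in\Gamma\times\mathbb F$. The first half reads $u_{\nu_1},\dots,u_{\nu_\ell}$, each repeated equally often. Thus $q=|\mathbb F|^2b$.

An admissible $\psi$ yields a pattern if the values $\psi(t_j,0)$, taken as values at the $p_j$, satisfy (2) at $X$, and if the last $\ell$ of them have their first component in $\{0,1\}$. The pattern consists of these $\ell$ bits, repeated, followed by the encoded values of $\psi$ on $\Gamma\times\mathbb F$.

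Conditions (C1) and (C2) are immediate. Without the requirement (2) the patterns form an $\mathbb F_2$-linear space, on which $\psi$ is a linear function of the pattern. Since (2) has degree 2 in the values of $\psi$, the pattern set is $q^{O(1)}$-quadratic.

*Proof of (C3).* Decode each block of $y$ to a nearest codeword, obtaining a map $\tilde y$ on $\mathbb F^{3\mu}$. A block has distance at least $1/8$ from every codeword to which it is not decoded. Hence $\mathrm{dist}(\tilde y,\Pi_{u^*})\le8\,\mathrm{dist}(y,\Phi(u^*))$.

Call $\psi$ *close* if it yields a pattern at distance less than $\eta\theta$ from the view. Then $\mathrm{dist}(\tilde y\circ\sigma,\psi)<16\eta$ on $\Gamma\times\mathbb F$, and the first halves of view and pattern have distance less than $\theta/2$.

Suppose that $\tilde y$ has distance $\rho\le1/16$ from a map $\Pi$ of total degree at most $D$. By Chebyshev's inequality, $\mathrm{dist}(\tilde y\circ\sigma,\Pi\circ\sigma)<1/4$ except with probability $32\rho/|\Gamma|$. Outside this exceptional event, only $\Pi\circ\sigma$ can be close.

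If $\mathrm{dist}(\tilde y,\Pi_{u^*})\le1/16$, this bounds the probability of fooling by $256\,\mathrm{dist}(y,\Phi(u^*))/|\Gamma|$, which suffices for large $L$. Otherwise $\mathrm{dist}(y,\Phi(u^*))>1/128$, and it suffices to show that a close $\psi$ exists with probability at most $\varepsilon/128$. There are three cases.

(a) *$\tilde y$ is within $1/16$ of a map $\Pi$ of total degree at most $D$ that violates (2).* The violated identity has degree at most $3D$ in $X$. So $\Pi\circ\sigma$ yields a pattern with probability at most $3D/|\mathbb F|$.

(b) *$\tilde y$ is within $1/16$ of $\Pi_{u'}$ with $u'\ne u^*$.* Then $\mathrm{dist}(u,u')\ge\theta$. The map $\Pi_{u'}\circ\sigma$ is close only if $u$ and $u'$ differ at fewer than $\theta\ell/2$ of the $\nu_j$. This has probability at most $1/(\theta^2\ell)$.

(c) *$\tilde y$ is not within $1/16$ of any map of total degree at most $D$.* We claim that on a random line its expected distance from the maps of degree at most $D$ exceeds $32\eta$. Otherwise fact 2 gives, for each vector $\xi$, a polynomial $R_\xi$ of degree at most $D$ within $64\eta$ of $\langle\xi,\tilde y\rangle$. For $a\in\mathbb F$ the polynomial $R_{a\xi+\xi'}-aR_\xi-R_{\xi'}$ vanishes at more than half of all points, so it is zero. Thus $R_\xi=\langle\xi,\Pi\rangle$ for a single $\Pi$. Averaging over $\xi$ gives $\mathrm{dist}(\tilde y,\Pi)\le128\eta\le1/16$, a contradiction.

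By the claim, the average distance on the lines $\sigma(t,\cdot)$, $t\in\Gamma$, is at least $16\eta$ except with probability $1/(256\eta^2|\Gamma|)$. When it is, no $\psi$ is close.

In cases (a) and (b) we add the exceptional probability, at most $2/|\Gamma|$. For large $\ell$ and $L$ each total is below $\varepsilon/128$. $\square$

**Lemma 2.3** *Fix $\theta,\varepsilon$. Every nonempty $A\subseteq\{0,1\}^m$, with $m$ a power of 2, has a $(\theta,\varepsilon)$-checker that uses $O(2^m)$ random bits. The length of its tests depends only on $\theta,\varepsilon$, and distinct patterns of a test have distance at least $1/4$.*

**Proof of Lemma 2.3:** The positions of the table are the elements $g$ of the algebra $V=\mathbb F_2^A$, and $\Phi(u)(g)=g(u)$.

Choose $\ell$ uniform pairs $g_j,g_j'\in V$ and $\ell$ uniform coordinates $\nu_j$, where $\ell$ is a power of 2. Let $p_1,\dots,p_k$, with $k=4\ell+1$, list the constant 1, all $g_j,g'_j,g_jg'_j$, and the functions $u\mapsto u_{\nu_j}$. Choose uniform $w_1,\dots,w_b\in V$ and put
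$$\sigma(\alpha,\beta)=\sum_i\alpha_ip_i+\sum_i\beta_iw_i\qquad\text{for }(\alpha,\beta)\in Z:=\mathbb F_2^k\times(\mathbb F_2^b\setminus\{0\}).$$
The first half of the test reads the $u_{\nu_j}$, repeated equally often. The second half reads $y\circ\sigma$ on $Z$.

A linear form $\psi$ on $\mathbb F_2^{k+b}$ yields a pattern if its coefficient for the constant 1 equals 1, and if its coefficient for each $g_jg_j'$ is the product of those for $g_j$ and $g_j'$. The pattern consists of the coefficients for the $\ell$ coordinate functions, repeated, followed by $\psi|_Z$. Distinct linear forms differ on at least half of $Z$, so distinct patterns have distance at least $1/4$. Conditions (C1) and (C2) are clear.

For (C3), define *close* as before. Given the $p_i$, the slices $\sigma(\cdot,\beta)$ are translated by pairwise independent uniform vectors. So if $y$ has distance $\rho\le1/16$ from a linear form $\Pi$ on $V$, then except with probability $32\rho/(2^b-1)$ only $\Pi\circ\sigma$ can be close. For large $b$ this settles the case $\mathrm{dist}(y,\Phi(u^*))\le1/16$. In the remaining cases we need a bound of $\varepsilon/16$.

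(a) *$y$ is within $1/16$ of a linear form $\Pi$ that is not of the form $\Phi(u')$.* A multiplicative linear form with $\Pi(1)=1$ takes the value 1 on the indicator of some $u'\in A$, and is then evaluation at $u'$. So either $\Pi(1)=0$, or the bilinear form $\Pi(gg')+\Pi(g)\Pi(g')$ is nonzero, and hence nonzero on at least a quarter of all pairs. Thus $\Pi\circ\sigma$ yields a pattern with probability at most $(3/4)^\ell$.

(b) *$y$ is within $1/16$ of $\Phi(u')$ with $u'\neq u^*$.* As before, $\Phi(u')\circ\sigma$ is close with probability at most $1/(\theta^2\ell)$.

(c) *$y$ is not within $1/16$ of a linear form.* Consider the pairs $z,z'\in Z$ with different $\beta$-parts. By fact 3, each violates $y(\sigma(z))+y(\sigma(z'))=y(\sigma(z+z'))$ with probability at least $1/16$. Two pairs are independent if their four $\beta$-parts are linearly independent, which fails only for a fraction $O(2^{-b})$ of the choices. So at least $1/32$ of the pairs are violated, except with probability $O(2^{-b})$. A close $\psi$ would allow only a fraction $6\eta<1/32$, since each of $z,z',z+z'$ is uniform on $Z$.

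Large constants $\ell$ and $b$ give the required bounds. $\square$

**Proof of Theorem 2.1:** Let the first half of $u^x$ be the encoding, by fact 1, of $x$ padded with zeros to length $s$. Let the second half list the gate values, padded with zeros. The positions of the first half form $P_0$, and the $p_g$ lie in the second half. The set $A$ of all $u^x$ is $s^{O(1)}$-quadratic, because $x$ is a linear function of the first half.

Round 0 has a single test, which reads these positions and has pattern set $A$. We put $y^x=u^x$ there. A string that agrees with $y^x$ on $P_0$ does not $\frac18$-fool this test.

Put $\theta_i=\eta^i/8$. In round $i=1,\dots,4$, take a $(\theta_{i-1},\varepsilon/30)$-checker for $A_\tau$ for each test $\tau$ of round $i-1$. Identify the positions of its string $u$ with $\tau(1),\tau(2),\dots$. Create new positions for its table, and let $y^x$ equal $\Phi(y^x_\tau)$ on them. The tests of round $i$ are indexed by $\tau$ and the random bits of its checker, whose number we pad to be the same for all $\tau$.

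We use Lemma 2.2 in rounds 1, 2 and 3, and Lemma 2.3 in round 4. We may assume that $s$ is large. The tests of round 3 have length $m=(\log\log\log s)^{O(1)}$, so $2^m\le\log s$. Hence the multiset $\mathcal T$ of tests of round 4 has size $s^{O(1)}$.

Property (i) follows from (C1) and Lemma 2.3, and (iii) follows from (C2). Property (iv) follows from Lemma 2.2, since a table bit of round 4 depends on only $m$ earlier bits.

For (ii), let $f_i$ be the fraction of tests of round $i$ that $y$ $\theta_i$-fools. Let $e_i$ be the average of $\mathrm{dist}(y_\tau,y^x_\tau)$ over all tests of round $i$, and let $e'_i$ be the average distance of $y$ from $y^x$ on the tables of round $i$. By (C2), $e_i=(e_{i-1}+e'_i)/2$. Hence $e'_i\le2e_i\le2^{5-i}e_4$. By (C3), $f_i\le f_{i-1}+\varepsilon e'_i/30$. Since $f_0=0$, we get $f_4\le\varepsilon e_4$. This is (ii) with $\theta=\theta_4$. $\square$

## 3 SIMULATION OF CIRCUITS BY BOUNDED BOLTZMANN MACHINES

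We need expanders in the following form. For each $\lambda>0$ there is a $D$ such that every finite nonempty set carries a $D$-regular multigraph (a symmetric nonnegative integer matrix with row sums $D$) with
$$\sum_v(\hat f(v)-\bar f)^2\le\lambda^2\sum_vf(v)^2\quad\text{for all real functions }f.\tag{3}$$
Here $\hat f(v)$ is the average of $f$ over the $D$ neighbors of $v$, and $\bar f$ is its overall average. One obtains such graphs from those of [GG] by merging vertices in groups of at most four, adding loops, and taking a power (see [HLW]). We may replace $D$ by any multiple. The use of expanders to tie together the copies of a variable goes back to [PY].

Take $\theta$ from Theorem 2.1 and put $M=20/\theta$. Fix $\varepsilon,\lambda>0$ with
$$\kappa:=2\varepsilon+16\lambda^2/\theta^2\le\frac1{800M}.$$
Take the corresponding $q$ and $D\ge6$, and put $R=2^qD(M+1)+5$. All of these are absolute constants.

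Let $T$ be a circuit of size $s$ and depth $d$. Let $T_j$ consist of its nodes of depth at most $j\lceil\log s\rceil$. The machine $B(T)$ has one *stage* for each $j=1,\dots,\lceil d/\lceil\log s\rceil\rceil$. Stage $j$ is built from the tests $\mathcal T$ and strings $y^x$ that Theorem 2.1 gives for $T_j$. We describe the consensus as a sum of terms. Each free unit $v$ also gets a *target* $K_x(v)$, which is used only in the analysis.

*Cells.* The amplifier of stage $j$ has levels $l=0,\dots,l^*$. Level $l$ has a *row* $(\tau,i)$ for each $\tau\in\mathcal T$ and $1\le i\le2^l$. The row consists of $q$ units $(\tau,i,k)_l$, called cells. Cell $(\tau,i,k)_l$ has position $\tau(k)$ and target $y^x(\tau(k))$. The rows $(\tau,2i-1)$ and $(\tau,2i)$ of level $l+1$ are the *children* of the row $(\tau,i)$.

For each level and each position, fix a graph as in (3) on the cells of that level with that position. We write $w\sim v$ for adjacency, counted with multiplicity. These graphs are not connections of the machine.

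*Detectors.* For each row $(\tau,i)$ of a level $l<l^*$ and each $a\in A_\tau$ there is a unit $h$, called a detector, with the term
$$K(h)\Big(4qD-M\sum_{k\le q}\ \sum_{w\sim(\tau,i,k)_l}|K(w)-a_k|-D\sum_{k\le q}\ \sum_{i'\in\{2i-1,2i\}}|K((\tau,i',k)_{l+1})-a_k|\Big).\tag{4}$$
This term is quadratic, because $|K(w)-a_k|$ is $K(w)$ or $1-K(w)$. The detector is *true*, with target 1, if $a=y^x_\tau$. Otherwise it is *false*, with target 0. Informally, a detector switches on when its sample resembles $a$, and then writes $a$ into the two children.

*Trees.* A cell is a *root* if it lies on level 0 or has its position in $P_0$. By Theorem 2.1(iv), and by unfolding the last $\lceil\log s\rceil$ layers of $T_j$, its target is given by a formula of depth $O(\log s)$ in $x$ and the gate values of $T_{j-1}$. For positions in $P_0$ we use a formula in $x$ alone. We may assume that each formula has at least one gate, and we *plant* it at its root.

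To plant $\mathrm{NAND}(F_1,F_2)$ at a unit $v$, give $v$ a list of $R$ *feeders* for each $F_i$, as follows.

- If $F_i$ is an input variable, all $R$ feeders are that input unit.
- If $F_i$ is the value of a gate $g$ of $T_{j-1}$, they are $R$ distinct top-level cells of stage $j-1$ with position $p_g$ that have not yet been used as feeders.
- Otherwise they are $R$ new units. We plant $F_i$ at each of them, and their target is the value of $F_i$.

Then add the term
$$K(v)\Big(3R-2\sum_{\text{feeders }w\text{ of }v}K(w)\Big).\tag{5}$$

Only the trees on level 0 use cells of the previous stage. They have at most $q|\mathcal T|(2R)^{O(\log s)}=s^{O(1)}$ leaves, whatever the value of $l^*$. A top level has at least $2^{l^*}$ cells with position $p_g$. So a common value $l^*=O(\log s)$, $l^*\ge1$, provides enough feeders.

For each output gate $g$ of $T$, a cell of the last stage with position $p_g$ serves as output unit.

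**Remark:** The machine $B(T)$ has $s^{O(1)}$ units. Each free unit occurs in a bounded number of terms, each with a bounded number of variables and bounded integer coefficients. So $B(T)$ is $\Delta_0$-bounded for an absolute constant $\Delta_0$.

A *fractional configuration* $z$ gives each free unit a value in $[0,1]$, with the inputs clamped to $x$. Fields are affine functions of the configuration, so $\varphi_v(z)$ is defined. The *error* of a free unit is $\mathrm{err}(v)=|z(v)-K_x(v)|$, and input units have error 0. We call $(2K_x(v)-1)\varphi_v(z)$ the field of $v$ *towards its target*. The unit is *safe* if this is at least 1.

**Theorem 3.1** *For every input $x$ there are weights $1\le\omega(v)\le2^{O(d+\log s)}$ on the free units of $B(T)$ such that every fractional configuration satisfies*
$$\sum_{v\text{ unsafe}}\omega(v)\le\frac1{10}\sum_v\omega(v)\,\mathrm{err}(v).\tag{6}$$
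*In particular, $K_x$ is the only local maximum of $B(T)$ on input $x$. In it the output units show the output of $T$.*

**Proof of Theorem 3.1:** For a set $Q$ of units, let $E(Q)$ be its total error and $U(Q)$ its number of unsafe units. Fix a stage. On level $l$, let $V_l$ be the set of cells, $V_l^0$ the cells with position in $P_0$, and $V'_l$ the cells that are not roots. Let $G_l$ and $H_l$ be the true and the false detectors, with $G_{l^*}=H_{l^*}=\emptyset$.

*Step 1: units with feeders.* If all feeders of $v$ are at their targets, (5) gives $v$ a field of at least $R$ towards its target. All other terms contribute at most $2^qD(M+1)+2=R-3$ in absolute value. In general the field towards the target is therefore at least $3-2\sum_w\mathrm{err}(w)$, summed over the feeders. Hence
$$U(\{v\})\le\sum_{\text{feeders }w\text{ of }v}\mathrm{err}(w).\tag{7}$$

*Step 2: true detectors.* For a cell $v$, let $\hat z(v)$ be the average of $z(w)$ over $w\sim v$. For a detector $h$ of row $(\tau,i)$ with pattern $a$, put
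$$m(h)=\frac1q\sum_k|\hat z((\tau,i,k)_l)-a_k|.$$
By (4),
$$qD(2-M\,m(h))\le\varphi_h(z)\le qD(4-M\,m(h)).$$
So an unsafe true detector has $m(h)>1/M$, and an unsafe false detector has $m(h)<5/M=\theta/4$. Since the graphs are regular, $\sum_{h\in G_l}m(h)=E(V_l)/q$. Thus
$$U(G_l)\le\frac Mq E(V_l).\tag{8}$$

*Step 3: false detectors.* We show that
$$U(H_l)\le\frac\kappa qE(V_l)+2|H_l|\,E(V^0_l).\tag{9}$$
This is trivial if $E(V_l^0)\ge1/2$, so assume otherwise. Let $\bar z(p)$ be the average of $z$ over the cells of level $l$ with position $p$, and let $y(p)$ be a nearest bit. Put $y(p)=y^x(p)$ if $p$ occurs in no test. Then $y$ agrees with $y^x$ on $P_0$.

If $y(p)\ne y^x(p)$, the cells with position $p$ have average error at least $1/2$. So at most $2E(V_l)$ cells have such a position. By Theorem 2.1(ii), at most $2\varepsilon E(V_l)/q$ rows belong to tests that $y$ $\theta$-fools.

Let the *deviation* of a row be the average of $|\hat z(v)-\bar z(p)|$ over its cells $v$, where $p$ is the position of $v$. Apply (3) to $z-y^x(p)$ for each $p$. By convexity, the squared deviations sum to at most $\lambda^2E(V_l)/q$. So at most $16\lambda^2E(V_l)/(\theta^2q)$ rows have deviation at least $\theta/4$.

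Suppose that a row $(\tau,i)$ of smaller deviation has an unsafe false detector with pattern $a$. Then $\frac1q\sum_k|\bar z(\tau(k))-a_k|<\theta/2$, and so $\mathrm{dist}(y_\tau,a)<\theta$. Thus $y$ $\theta$-fools $\tau$. Finally, a row has at most one detector with $m(h)<\theta/4$, because its patterns are $1/4$ apart. This proves (9).

*Step 4: cells that are not roots.* Let $v\in V'_{l+1}$. Let $e_1(v)$ be the total error of the detectors of its parent row. Let $e_2(v)$ be the total error of the false detectors of level $l+1$ that sample $v$, counted with multiplicity.

The true detector $h$ of the parent row contributes $D(1-\mathrm{err}(h))$ to the field of $v$ towards its target. Other true detectors contribute nonnegative amounts, and use as a feeder costs at most 2. For a false detector $h$ we have $z(h)=\mathrm{err}(h)$. So the field towards the target is at least
$$D-2-De_1(v)-Me_2(v).$$
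As $D\ge6$, an unsafe $v$ has $2e_1(v)+(2M/D)e_2(v)>1$. Each detector writes into $2q$ cells and takes $qD$ samples. Summing over $v$ gives
$$U(V'_{l+1})\le2Mq\,\big(E(G_l)+E(H_l)+E(H_{l+1})\big).\tag{10}$$

*Step 5: the weights.* We treat the stages from last to first. Let $b_{l^*}=1$ in the last stage. In any other stage let $b_{l^*}$ be ten times the largest weight of the next stage. Put $b_l=400M^2b_{l+1}$ and assign weights as follows.

| Unit | Weight |
|---|---|
| cell in $V'_l$ | $b_l$ |
| detector in $G_l$ | $20Mq\,b_{l+1}$ |
| detector in $H_l$ | $40Mq\,b_l$ |
| root on level $l$ | $(1+800Mq\lvert H_l\rvert)\,b_l$ |
| other tree unit | ten times the weight of the unit it feeds |

Each stage increases the largest weight by a factor $s^{O(1)}$. So all weights are at most $2^{O(d+\log s)}$.

Multiply each of the inequalities (7)–(10) by the weight of the units on its left side, and add them. The left side becomes that of (6). On the right side, the coefficient of $\mathrm{err}(v)$ is bounded as follows.

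- For $v\in G_l$ it is $2Mq\,b_{l+1}$.
- For $v\in H_l$ it is at most $2Mq(b_{l+1}+b_l)\le4Mq\,b_l$.
- For a cell of a level $l<l^*$ it is $20M^2b_{l+1}+40M\kappa b_l\le b_l/10$, plus $80Mq|H_l|b_l$ if $v\in V^0_l$.
- For a top-level cell, or a tree unit other than a root, it is the weight of the unit that $v$ feeds, if there is one, and 0 otherwise.

In each case this is at most $\omega(v)/10$, which proves (6).

In a local maximum, every unit that differs from its target is unsafe. By (6) the weighted error is then at most a tenth of itself, so it is zero. $\square$

## 4 THE CONVERGENCE SPEED AT A FIXED TEMPERATURE

At a fixed temperature, each update in a bounded machine goes wrong with some constant probability. Following von Neumann [N] and Pippenger [Pi], we replace each unit by a *bundle* of copies and join the bundles by expanders.

Put $\delta=1/(8\Delta_0^2)$, and fix $\lambda_1>0$ with $\Delta_0\lambda_1^2/\delta^2\le\delta/16$. Let $D_1$ be a degree for which (3) holds with $\lambda_1$, so large that $1/(1+e^{D_1/2})\le\delta/16$. Let $(X_{ij})$ be the matrix of such a graph on $\{1,\dots,W\}$.

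The machine $B^W(T)$ has the input units of $B(T)$, and a bundle of copies $(v,1),\dots,(v,W)$ for each free unit $v$. For distinct free units $v,w$, the strength between $(v,i)$ and $(w,j)$ is $X_{ij}S(\{v,w\})$. Each copy of $v$ also inherits the bias of $v$ and its connections to the input units, multiplied by $D_1$. This machine is $\Delta$-bounded for $\Delta=\Delta_0D_1$. A copy of $v$ is *correct* if its state is $K_x(v)$.

**Theorem 4.1** *There are absolute constants $\Delta,\gamma,\varepsilon_0>0$ with the following property. Let $T$ be a circuit of fan-in two, size $s$ and depth $d$ that computes $f$. For a suitable $W=O(s)$, the machine $B^W(T)$ is $\Delta$-bounded, has $s^{O(1)}$ units, and satisfies the following for every input $x$.*

*(a) Its only local maximum is the configuration in which all copies are correct. There the bundles of the output units show $f(x)$.*

*(b) Run it from any initial configuration, at any temperature $0\le c\le1$ and with any parallelism. Fix a step by which at least $\gamma(d+\log s)+t$ sweeps have elapsed, where $t\ge0$. With probability at least $1-e^{-t/4}-2^{-s}$, more than $7/8$ of the copies in every bundle are correct at that step.*

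*(c) Statement (b) remains true if, at each step, each unit computes its field from numbers that differ by at most $\varepsilon_0$ from its bias and from the strengths of its connections. These numbers may be asymmetric and may depend on all earlier steps.*

**Remarks:**

1. Any other fixed temperature $c$ is handled by multiplying all strengths by $\lceil c\rceil$.

2. With parallel updates or perturbed strengths, the stationary distribution need not be the Boltzmann distribution. The proof does not use it, and we make no claim about mixing times.

3. The theorem of [GM] keeps the size of the circuit and allows any schedule that visits the layers in time. We need polynomial size and uniformly random update sets, which includes updating all units at every step. Our constants are very large, and we have not tried to reduce them.

**Proof of Theorem 4.1:** Consider a configuration of $B^W(T)$. Let $Y_v$ be the number of incorrect copies of $v$, and let $Y=\max_vY_v$. Let $z$ be the fractional configuration of $B(T)$ with
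$$\mathrm{err}(v)=\max(0,\,Y_v/W-\delta).$$

*Claim. If $v$ is safe in $z$, then all but at most $\delta Y/16$ copies of $v$ have a field of at least $3D_1/4$ towards the target.*

For a free neighbor $w$ of $v$, apply (3) to the indicator of its incorrect copies. For all but $\lambda_1^2Y/\delta^2$ indices $i$, the fraction of incorrect copies of $w$ seen by $(v,i)$ is within $\delta$ of $Y_w/W$. The average state of the copies seen is then within $2\delta$ of $z(w)$. As $v$ has at most $\Delta_0$ neighbors, at most $\delta Y/16$ indices are excluded in total. For any other index the field of $(v,i)$ differs from $D_1\varphi_v(z)$ by at most $2\delta\Delta_0^2D_1=D_1/4$. This proves the claim.

*Proof of (a).* In a local maximum no incorrect copy has a positive field towards its target. By the claim, each safe $v$ has $Y_v\le\delta Y/16$, and so $\mathrm{err}(v)=0$. Then (6) gives
$$\sum_v\omega(v)\,\mathrm{err}(v)\le\sum_{v\text{ unsafe}}\omega(v)\le\frac1{10}\sum_v\omega(v)\,\mathrm{err}(v).$$
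Hence every unit is safe. So $Y\le\delta Y/16$, and $Y=0$.

*Proof of (b) and (c).* Put $\varepsilon_0=D_1/(4(\Delta+1))$, so that the perturbations change a field by at most $D_1/4$. Let $N$ be the number of free units of $B^W(T)$, let $r$ be the parallelism, and put $\alpha=r/N$. We condition on the past and study one step. Primes denote values after the step.

Fix $v$. Let $\pi_i$ be the probability that $(v,i)$ would be incorrect after an update, and let $\pi=\sum_i\pi_i$. Always $\pi\le W$. If $v$ is safe, the claim and the choice of $D_1$ give $\pi\le\delta W/8$.

Given the update set, the expectation of $e^{Y'_v-Y_v}$ is a product of one factor $\zeta_u$ for each updated unit $u$. The factor is $1+(e-1)\pi_i$ for a correct copy $(v,i)$, it is $\pi_i+(1-\pi_i)/e$ for an incorrect one, and it is 1 for a unit of another bundle. Summing over all free units,
$$\sum_u(\zeta_u-1)\le-Y_v/2+2\pi.$$
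By Maclaurin's inequality, the average of the product over all sets of $r$ units is at most
$$\Big(\frac1N\sum_u\zeta_u\Big)^r\le\exp\Big(\alpha\sum_u(\zeta_u-1)\Big).$$
Therefore
$$\mathbf E\,e^{Y'_v}\le\exp\Big(\big(1-\tfrac\alpha2\big)Y_v+\tfrac\alpha2\cdot4\pi\Big).$$

Let $\psi(y)=\ln(1+e^{y-\delta W})$, which is increasing and convex. The concavity of the logarithm, followed by the convexity of $\psi$, gives
$$\mathbf E\,\psi(Y'_v)\le\psi\Big(\big(1-\tfrac\alpha2\big)Y_v+\tfrac\alpha2\cdot4\pi\Big)\le\big(1-\tfrac\alpha2\big)\psi(Y_v)+\tfrac\alpha2\,\psi(4\pi).$$
Here $\psi(4\pi)\le e^{-\delta W/2}$ if $v$ is safe, and $\psi(4\pi)\le5W$ in any case.

Put $\Psi=\sum_v\omega(v)\psi(Y_v)$ and $\Omega=\sum_v\omega(v)$. Since $\psi(Y_v)\ge W\,\mathrm{err}(v)$, inequality (6) shows that $5W\sum_{v\text{ unsafe}}\omega(v)\le\Psi/2$. Summing over $v$, we obtain
$$\mathbf E\,\Psi'\le\big(1-\tfrac\alpha4\big)\Psi+\tfrac\alpha2\,\Omega\,e^{-\delta W/2}.$$

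Initially $\Psi\le2W\Omega$. After $\sigma$ sweeps, that is, after $\sigma/\alpha$ steps, we thus have
$$\mathbf E\,\Psi\le2\Omega\big(We^{-\sigma/4}+e^{-\delta W/2}\big).$$
If some $Y_v\ge\delta W$, then $\Psi\ge\ln2$. By Markov's inequality this has probability at most $3\Omega(We^{-\sigma/4}+e^{-\delta W/2})$.

Finally, $\Omega\le2^{O(d+\log s)}$ and $d\le s$. So we can choose $W=O(s)$ with $3\Omega e^{-\delta W/2}\le2^{-s}$, and then $\gamma$ with $3\Omega W\le e^{\gamma(d+\log s)/4}$. As $\delta\le1/8$, the theorem follows. $\square$

## 5 APPLICATIONS

Nonuniform $NC^k$ consists of the families $f_n:\{0,1\}^n\to\{0,1\}$ that have circuits of fan-in two, polynomial size and depth $O(\log^kn)$. Say that a machine *computes $f_n$ in $\sigma$ sweeps* if, for every input $x$ and every initial configuration, the majority of its output units after $\sigma$ sweeps equals $f_n(x)$ with probability at least $2/3$.

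**Corollary 5.1 (to Theorem 4.1):** *Let $k\ge1$, and let $\Delta$ be a sufficiently large constant. A family belongs to nonuniform $NC^k$ if and only if $\Delta$-bounded Boltzmann machines of polynomial size compute it at temperature 1 in $O(\log^kn)$ sweeps. This holds for sequential machines, for unlimited parallelism, and for every parallelism in between.*

**Proof:** One direction is Theorem 4.1. For the other, consider a machine with $N$ free units that runs for $t$ steps with parallelism $r$, so that $\sigma=tr/N$. Start it with all free units off. Draw in advance the update sets, and a uniform random threshold for each update. Once these are fixed, each of the $\sigma N$ updates is a Boolean function of at most $\Delta$ inputs or earlier values.

A path through $\ell$ updates in this network is a walk on $\ell$ free units that are updated at increasing steps. The expected number of such paths is at most
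$$N\Delta^\ell\binom t\ell(r/N)^\ell\le N(e\Delta\sigma/\ell)^\ell.$$
This is below $1/12$ for some $\ell=O(\sigma+\log N)$. We replace the network by a constant if it has such a path.

Majority has circuits of polynomial size and logarithmic depth. We therefore have a random circuit of polynomial size and depth $O(\sigma+\log n)$ that is correct on each input with probability at least $7/12$. As in [A], the majority of $O(n)$ independent samples is, with positive probability, correct on all inputs. $\square$

The proof shows that, for machines of polynomial size, the time in Theorem 4.1 is optimal up to a constant factor and an additive $O(\log n)$. A faster bounded machine would give a correspondingly shallower circuit of polynomial size.

**Corollary 5.2 (to Theorem 3.1):** *For a sufficiently large constant $\Delta$, consider the problem of finding a local maximum of a $\Delta$-bounded machine without input units. It is solvable in polynomial time, and it is P-hard under $NC$ reductions, even on instances with a single local maximum.*

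**Proof:** Each improving change raises the consensus by at least 1, so local search stops after a linear number of changes.

For hardness we reduce from the circuit value problem. Given $T$ and $x$, build $B(T)$ and absorb the clamped inputs into the biases, which stay bounded. By Theorem 3.1 the only local maximum displays the output of $T$.

The construction lies in uniform $NC$. Node depths are obtained by repeated max-plus matrix squaring. The equations, tests and table formulas of Section 2 come from linear algebra and from sums and products of polynomially many elements of small fields. They are computed in parallel for the polynomially many strings of random bits, in four successive rounds. The expanders are explicit. The units of a tree are indexed by paths of length $O(\log s)$, and distinct feeders are assigned by prefix sums. All stages are built in parallel, since their wiring uses no gate values. $\square$

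**Remarks:**

1. The weights of a threshold gate can be replaced by integers with polynomially many bits [M]. The gate can then be evaluated in logarithmic depth. So the threshold circuits of [GM], of size $s$ and any depth $d$, are simulated by bounded machines of size $s^{O(1)}$ in $O(d\log s)$ sweeps.

2. The input units have to be exempt from the degree bound. Suppose that they too have at most $\Delta$ neighbors, and that every input gives a single local maximum. After one input bit is changed, the consensus of the old maximum is within $2\Delta^2$ of the new optimum. So local search reaches the new maximum in at most $2\Delta^2$ changes. A unit can change for the first time only if it is adjacent to the altered input or to a unit that has already changed. Hence each output unit depends only on the boundedly many inputs within distance $2\Delta^2$ of it.
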